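# Welfare Limits of Fair Two-Sided Rating Protocols with Multi-Level Ratings and Efforts in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu et al. designed a two-sided rating protocol for service exchange with two rating labels and two effort levels, and asked what finer ratings and efforts would achieve. We answer this for a continuum of users who act as clients with probability 1/2 whatever their ratings, when the effort cost is smooth and strictly convex and the efficient effort is interior. Suppose there are $K$ labels, $M\ge3$ effort levels chosen by the designer, and a discount factor $\omega$. Put $N=\min\{K,(1-\omega)^{-1/2}\}$, and let $\Lambda$ be the $(M-2)$-fold iterated logarithm of $N$, truncated below at 1. For all large $N$, the smallest sustainable welfare loss is**

$$\Theta\Big(\big(\tfrac1K+\sqrt{1-\omega}\big)\big(\tfrac{\Lambda}{K}+\sqrt{(1-\omega)\Lambda}\big)\Big),$$

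**with constants independent of $K$, $M$ and $\omega$. The lower bound covers rules that change over time, and a stationary protocol attains it. When the number of effort levels is unrestricted, we also find the exact leading constant in the two regimes $(1-\omega)K^2\to0$ and $(1-\omega)K^2\to\infty$.**

***Index Terms*—service exchange, two-sided rating protocol, multi-level effort, imperfect monitoring, welfare loss, game theory**

## I. INTRODUCTION

Many crowdsourcing platforms let their members work for one another without payment. A server bears the cost of effort and an anonymous client receives the benefit, so the server needs some other reason to work. Rating protocols, which go back to Kandori [2], supply one by making future treatment depend on past reports. Because reports are noisy, rewards and punishments occur even when everyone complies, and they reduce welfare.

Lu, Xin, Zhang, Liu and Li [1] studied this problem in a game where each user first takes a role and then, as a server, chooses an effort. Their protocol updates the ratings of both partners. It also enforces a *principle of fairness*, under which everyone is a client with probability 1/2. Ratings and efforts are binary, and the welfare loss does not vanish as users become patient. Their paper ends with five directions: multi-level ratings, multi-level efforts, continuous ratings, continuous efforts, and combinations of these. We determine how much welfare each direction can recover when effort has a smooth convex cost with an interior optimum.

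With binary effort, multi-level ratings are studied in [3] and token balances in [4]. Multi-level two-sided ratings for a contest variant appear in [5]. Xiao and van der Schaar [6] approach the social optimum with binary ratings in a finite population, using recommendations that respond to the history of the rating distribution.

Convergence rates are known in related models with unlimited memory. For repeated games with finitely many actions and imperfect monitoring, the benchmark rate is $\sqrt{1-\omega}$ [7], [8]. For allocation without money and with smooth value distributions, it is $1-\omega$ [9], [10]. Our results also have relatives outside incentive theory. Buffer control exhibits inverse-square laws [11], and two prices are optimal up to logarithmic factors in certain service systems [12], [13]. Iterated logarithms arise in demand learning with few price changes [14].

These works leave the question of [1] open for three reasons. (*i*) The number of labels, the number of effort levels and the users' patience constrain the designer simultaneously. (*ii*) A label has no physical law of motion, unlike a queue length, so a lower bound must handle arbitrary updates and labels whose meaning changes every period. (*iii*) Every change of effort affects two users.

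Under the assumptions of Section II, our contributions are as follows.

(i) We prove a lower bound on the loss of every sustainable fair protocol, stationary or not, with $K$ labels and $M\ge3$ effort levels, for large $N$ (Theorem 1).

(ii) We match it within a constant factor by a stationary protocol (Theorem 2). It follows that $\log^*N\pm O(1)$ effort levels are necessary and sufficient to come within a constant factor of continuous effort.

(iii) For continuous effort, we find the exact asymptotic loss over all time-varying protocols, both when labels are scarce and when they are abundant (Theorem 3).

(iv) We show that recommendations which ignore the server's rating lose a constant, however large $K$, $M$ and $\omega$ are (Proposition 1).

Section II gives the model and Section III formulates the design problem. Section IV proves the bounds, Section V evaluates their consequences, and Section VI concludes.

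## II. SYSTEM MODELS

### A. Service Exchange Game with Graded Effort

A continuum of users interacts in periods $t=0,1,\dots$ with discount factor $\omega\in(0,1)$. A client pays $c$ to request a service. His server chooses an effort $q\in[0,1]$ at cost $s(q)$. The service succeeds with probability

$$P(q)=\varepsilon+(1-2\varepsilon)q,\qquad 0<\varepsilon<\tfrac12 .$$

A success is worth $b$ to the client and produces the report $r=1$. A failure is worth nothing and produces $r=0$. At $q\in\{0,1\}$, these are the expected payoffs and report probabilities of [1].

Put $B=(1-2\varepsilon)b$. We assume throughout that:

- $s\in C^3[0,1]$, with $s(0)=0$, $s'(0)\ge0$ and $s''>0$.
- The efficient effort $q^*$, defined by $s'(q^*)=B$, lies in $(0,1)$.
- $c\ge\varepsilon b$, and the social optimum $U^*=\frac12[bP(q^*)-c-s(q^*)]$ is positive.

Write

$$\kappa=s''(q^*)/4,\qquad p=\min\{P(q^*),1-P(q^*)\},\qquad \rho=(1-\omega)/\omega .$$

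All constants depend only on $b,c,\varepsilon$ and $s$. The letter $C$ denotes a positive constant that may change from line to line.

### B. Fair Two-Sided Rating Protocols

**Definition 1.** A *fair protocol* consists of standard Borel label sets $\Theta_t$, an initial label distribution, and measurable recommendation and update rules. Period $t$ proceeds as follows.

- A fair coin assigns each user a role, independently of his label. Clients and servers are matched uniformly at random.
- The server is recommended an effort $Q$, drawn from a law that depends on $t$ and both labels.
- Both users receive new labels, drawn from a law that depends on $t$, both labels, $Q$ and $r$.

Users know their own labels, and the server also sees the client's label and $Q$. Taking the unassigned role is detected and may be penalized through the update.

The protocol *has $K$ labels* if $|\Theta_t|\le K$ for all $t$. It *has $M$ levels* if the recommendations of all periods lie in one set of at most $M$ efforts. The value $\infty$ means no restriction. The protocol is *stationary* if neither its rules nor its label distribution depend on $t$.

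*Remark:* The coin formalizes the principle of fairness. As in [1], roles are monitored without error, reporting is not strategic, and no single user affects the label distribution. With $K=\infty$, a label may record a user's entire history of matches and reports.

## III. PROBLEM FORMULATION

### A. Utilities and Welfare Loss

Follow a randomly drawn user when everyone complies. Let $\theta_t$ be his label and $Q_t$ the recommendation in his match. Let $v_t$ and $V_t$ be his expected one-period and long-term utilities given $\theta_t$, before the role is drawn. Then

$$V_t=v_t+\omega\,\mathbb E[V_{t+1}\mid\theta_t].\tag{1}$$

For a bounded sequence, write $\langle y_t\rangle=(1-\omega)\sum_t\omega^ty_t$. Social welfare is $U=\langle\mathbb Ev_t\rangle$. For a stationary protocol, this is the objective used in [1]. The *loss* is

$$L=U^*-U=\langle\mathbb E\,\ell(Q_t)\rangle,\qquad \ell(q)=\tfrac12[s(q)-s(q^*)-B(q-q^*)].$$

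Our assumptions give

$$\ell(q)\ge (q-q^*)^2/C,\qquad \ell(q)=\kappa(q-q^*)^2+O(|q-q^*|^3).\tag{2}$$

### B. Sustainable Conditions

**Definition 2.** A protocol is *sustainable* if no user, in any period or with any label, gains by departing from his assigned role or recommended effort.

Payoffs are bounded and discounted, so it suffices to check one-period deviations. Let $W_r$ be the server's expected $V_{t+1}$, given both labels, $Q$ and the report $r$.

**Lemma 1 (Effort Conditions).** *In a sustainable protocol, whenever $Q>0$,*

$$\omega(W_1-W_0)\ge s(Q)/Q,\tag{3}$$

$$\omega(W_1-W_0)\ge s'(Q)/(1-2\varepsilon),\quad\text{with equality if }Q<1.\tag{4}$$

*Conversely, equality in (4) makes $Q$ an optimal effort.*

*Proof:* The server maximizes the concave function $\omega(1-2\varepsilon)(W_1-W_0)q-s(q)$. Comparing $Q$ with $0$ gives (3). The first-order condition gives the rest. ∎

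Users with equal values must therefore be separated by their reports. The next lemma shows that this repeated separation requires differences in one-period utility.

Give each user a *rank* $Z_t$, uniform on $(0,1)$, such that $V_t$ is a nondecreasing function of $Z_t$. Ties are broken by independent randomization. If $K<\infty$, let each label occupy an interval of ranks. For an interval $I$ of length $|I|>0$, put

$$D_I=\omega\,\mathbb E|V'-V''|,\qquad S_I=\operatorname{Cov}(Z_t,V_t-v_t\mid Z_t\in I)/|I|,$$

where $V',V''$ are independent draws from the law of $V_{t+1}$ given $Z_t\in I$.

**Lemma 2 (Rank Inequality).** *Let $\psi$ be nondecreasing and Lipschitz on $[0,1]$, with $\int\psi=0$. For each $t$, let $\mathcal I_t$ be a finite family of disjoint intervals, and put $\mu_I=\operatorname{ess\,inf}_I\psi'$. Then*

$$\Big\langle\sum_{I\in\mathcal I_t}\mu_I|I|^2\big(\tfrac14D_I-S_I\big)\Big\rangle\le\big\langle\mathbb E[\psi(Z_t)v_t]\big\rangle.\tag{5}$$

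*Proof:* We use the rearrangement inequality: for given marginal laws, the expected product of two bounded variables is largest when they are ordered alike. Put $\Phi_t=\mathbb E[\psi(Z_t)V_t]$. Comparison with the independent coupling gives $\Phi_t\ge0$.

Within each $I\in\mathcal I_t$, rank the users again according to $V_{t+1}$, and leave all other ranks unchanged. The new rank $Z'$ is uniform, so $\Phi_{t+1}\ge\mathbb E[\psi(Z')V_{t+1}]$. Since $\psi(u)-\mu_Iu$ is nondecreasing on $I$,

$$\omega\,\mathbb E[(\psi(Z')-\psi(Z_t))V_{t+1}\mid I]\ge\omega\mu_I\,\mathbb E[(Z'-Z_t)V_{t+1}\mid I]=\mu_I|I|\big(\tfrac14D_I-S_I\big).$$

The equality uses (1) and the standard formula for Gini's mean difference, $\operatorname{Cov}(Z',V_{t+1}\mid I)=|I|\,\mathbb E|V'-V''|/4$. Multiply by $|I|$, sum over $I$, and use (1) again:

$$\sum_I\mu_I|I|^2\big(\tfrac14D_I-S_I\big)\le\omega\Phi_{t+1}-\Phi_t+\mathbb E[\psi(Z_t)v_t].$$

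Finally, $\langle\omega\Phi_{t+1}-\Phi_t\rangle=-(1-\omega)\Phi_0\le0$. ∎

### C. Optimization Problem with Constraints

**Definition 3.** The optimal loss $\mathcal L(K,M,\omega)$ is the infimum of $L$ over sustainable fair protocols with $K$ labels and $M$ levels.

Let $\lg x=\max\{1,\ln x\}$, and let $\lg^{(j)}$ be its $j$-fold iterate. Define

$$N=\min\{K,(1-\omega)^{-1/2}\},\qquad\Lambda=\lg^{(M-2)}N,\qquad g(x)=\frac xK+\sqrt{(1-\omega)x},$$

with $\Lambda=1$ when $M=\infty$. For $x>0$ and $z\ge1$,

$$\frac1N\le g(1)\le\frac2N,\qquad\sqrt z\,g(x)\le g(zx)\le zg(x),\qquad\min\Big\{Kg(x),\frac{g(x)^2}{1-\omega}\Big\}\le4x.\tag{6}$$

The last inequality follows by bounding $g(x)$ by twice its larger term.

## IV. OPTIMAL DESIGN OF MULTI-LEVEL PROTOCOLS

### A. A Lower Bound for All Sustainable Protocols

We first show that recommendations cannot concentrate too tightly around one effort.

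**Lemma 3 (Tails of the Recommended Effort).** *There are constants $\delta_0\in(0,q^*/4]$ and $C$ with the following property. In every sustainable fair protocol with $K$ labels, if $q_0\in[3q^*/4,1]$, $x\ge1$ and $\delta=g(x)\le\delta_0$, then*

$$T:=\big\langle\mathbb E\big[|Q_t-q_0|\,\mathbf 1\{|Q_t-q_0|>\delta\}\big]\big\rangle\ge\delta e^{-Cx}.$$

*Proof:* Let $T_t$ be the conditional expectation of $|Q_t-q_0|\mathbf 1\{|Q_t-q_0|>\delta\}$ given $\theta_t$. Put $w=\frac12[bP(q_0)-c-s(q_0)]$. Since $B\le s'(1)$,

$$|v_t-w|\le s'(1)(\delta+T_t).\tag{7}$$

Fix $\lambda\ge1$, put $u_0=e^{-\lambda}/2$, and suppose that $T<\delta u_0/2$. We bound $\lambda$ by applying Lemma 2 to

$$\psi(u)=\lambda+2-\frac1{\min\{\max\{u,u_0\},1/2\}}.$$

Here $\int\psi=0$, $\int|\psi|\le6\lambda$ and $|\psi|\le1/u_0$. By (7), the right side of (5) is at most $s'(1)(6\lambda\delta+T/u_0)\le C\lambda\delta$.

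**Step (i): Separation.** Each report has probability at least $\varepsilon$. For a server with $Q\ge q^*/2$, condition (3) and convexity of $s$ therefore give $\omega\mathbb E|V_{t+1}-z|\ge2a$ for every real $z$, where $a=\varepsilon s(q^*/2)/q^*$. A user is a server with probability 1/2, and $\Pr(Q_t<q^*/2\mid\theta_t)\le4T_t/q^*$. Hence

$$D_I\ge a-C\,\mathbb E[T_t\mid I].$$

If $V_t$ varies by at most $a/4$ on $I$, then $S_I\le a/8+\frac12\mathbb E[|v_t-w|\mid I]$. For such an interval,

$$\tfrac14D_I-S_I\ge a/8-C(\delta+\mathbb E[T_t\mid I]).\tag{8}$$

**Step (ii): Choice of intervals.** We use only periods with $\omega^t\ge1/2$ and take $\mathcal I_t$ empty otherwise. These periods have total weight at least 1/2. Iterating (1) and using (7),

$$\mathbb E\big(|(1-\omega)V_t-w|-s'(1)\delta\big)^+\le s'(1)\omega^{-t}T\le2s'(1)T.$$

By Markov's inequality, $|(1-\omega)V_t-w|>2s'(1)\delta$ has probability less than $u_0$. On the ranks $(u_0,1/2)$, the values therefore lie in a range of length $4s'(1)\delta/(1-\omega)$. Dividing these ranks either by label or by value gives at most

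$$n=\min\{K,\ 1+C\delta/(1-\omega)\}$$

intervals, on each of which $V_t$ varies by at most $a/4$.

Cut them further at the points $u_0e^j$, $j=1,2,\dots$. This leaves at most $n+\lambda$ intervals $I=(\alpha,\beta)$. Their logarithmic lengths $\lambda_I=\ln(\beta/\alpha)$ are at most 1 and sum to $\lambda$.

**Step (iii): Summation.** We have $\mu_I=\beta^{-2}$ and $\lambda_I/2\le|I|/\beta\le\lambda_I$. Using the Cauchy–Schwarz inequality for the first bound,

$$\frac{\lambda^2}{4(n+\lambda)}\le\sum_I\mu_I|I|^2\le\lambda,\qquad\sum_I\mu_I|I|^2\,\mathbb E[T_t\mid I]\le\frac{\mathbb ET_t}{u_0}.$$

Together with (5) and (8), this yields $\lambda\le C'\delta(n+\lambda)$ for a constant $C'$. Choose $\delta_0\le1/(2C')$, so that $\lambda\le2C'\delta n$.

Our supposition must therefore fail at $\lambda=1+2C'\delta n$. This gives $T\ge(\delta/4)e^{-1-2C'\delta n}$, and $\delta n\le Cx$ by (6). ∎

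**Theorem 1.** *There are constants $N_0$ and $C$ such that, for $N\ge N_0$ and $3\le M\le\infty$,*

$$\mathcal L(K,M,\omega)\ge g(1)g(\Lambda)/C.$$

*Proof:* Take a sustainable protocol. Lemma 3 with $q_0=q^*$ and $x=1$, together with (2), gives $L\ge g(1)^2/C_1$ for a constant $C_1$. This settles $M=\infty$.

For finite $M$, write $L=g(1)g(y)/C_1$ with $y\ge1$. By (6), it suffices to show $\Lambda\le Cy$. We may assume $y\le\ln N$, so $L$ is small. Then the level $q_1$ nearest to $q^*$ is at least $3q^*/4$.

Lemma 3 with $q_0=q_1$ and $x=1$ gives $\langle\mathbb E|Q_t-q_1|\rangle\ge g(1)/C$. In particular there is a second-nearest level, at some distance $\Delta_2$ from $q^*$. Every level $q$ satisfies $\Delta_2|q-q_1|\le2(q-q^*)^2$. Therefore

$$\Delta_2\le CL/g(1)\le Cg(y).\tag{9}$$

Next let $x\ge y$ with $g(x)\le\delta_0$. Lemma 3 with $q_0=q^*$ shows that some level is farther than $g(x)$ from $q^*$. The smallest such distance $\Delta$ satisfies $\Delta\,g(x)e^{-Cx}\le CL$, so

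$$g(x)<\Delta\le Ce^{Cx}g(1).\tag{10}$$

Choose a large constant $C_2\ge1/\delta_0$, and put $z_2=C_2y$ and $z_{j+1}=e^{C_2z_j}$. By (6) and (9), at least two levels lie within $g(z_2)$ of $q^*$. By (6) and (10), whenever $g(z_j)\le\delta_0$, another level lies at a distance in $(g(z_j),g(z_{j+1})]$. There are only $M$ levels, so

$$\delta_0<g(z_M)\le2z_M/N.$$

The numbers $\bar z_j=2C_2z_j$ satisfy $\bar z_{j+1}=2C_2e^{\bar z_j/2}\le e^{\bar z_j}$ and $\bar z_M>N$. Taking logarithms $M-2$ times gives $\Lambda\le\bar z_2=2C_2^2y$. ∎

*Remark:* The only deviation used is zero effort. The bound therefore also holds if servers can choose only among the $M$ levels and zero. For $M=2$, Lemma 3 forces one level to be farther than $\delta_0$ from $q^*$, and the first inequality in (9) gives $L\ge1/(CN)$.

### B. Account Protocols

Our constructions use the promised-utility method [15]. A label is a balance that records a user's value relative to a term common to all users. An *account protocol* has a range $R$, a spacing $h\in(0,b]$, a shift $\zeta$ with $|\zeta|\le b/4$, and an odd function $\varphi$ on $[-R,R]$.

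**Labels.** The balances in period $t$ form the set

$$X_t=\{-R,R\}\cup\big((t\zeta+h\mathbb Z)\cap[-R,R]\big).$$

One more label, $\bot$, is reserved for users who take the wrong role. There are at most $2R/h+4$ labels. A balance is *top* if $x>R-3b$ and *bottom* if $x<-R+3b$. These balances are *extreme*, and the others are *regular*. Let $\beta_t$ be the mass of users with extreme balances.

**Recommendations.** Set $Q=0$ if the server is extreme, the client is bottom, or either has label $\bot$. Otherwise, for server balance $x_S$ and client balance $x_C$, the protocol uses one of two rules.

- *Additive rule:* $Q=q^*+\varphi(x_C)-\varphi(x_S)$.
- *Coin rule:* $Q=q^*-\max\{\varphi(x_S),0\}$ or $Q=q^*+\min\{\varphi(x_C),0\}$, each with probability 1/2.

Given the current label distribution, these rules define the one-period utility $v_t(x)$ for every $x\in[-R,R]$. Put $w_t=v_t(0)$.

**Updates.** Let $\xi=0$ for an extreme user and $\xi=\zeta$ for a regular client. For a regular server, let

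$$\xi=-\zeta+\mathbf 1\{Q>0\}\,(r-P(Q))\,\frac{s'(Q)}{1-2\varepsilon}.$$

Under compliance, $\mathbb E[\xi\mid x]=0$. The new balance $x'$ is obtained by rounding

$$\hat x=(x-v_t(x)+w_t+\xi)/\omega\tag{11}$$

randomly to its neighbors in $X_{t+1}$, preserving the mean. Call $\mathbb E[x'-x\mid x]$ the *drift*.

**Lemma 4 (Implementation).** *Let $R\to\infty$ while $\rho R$, $\sup|\varphi|$ and $\beta_t$ tend to zero. Then eventually, and uniformly over balances in period $t$:*

*(a) $\hat x\in[-R,R]$ and $|x'-x|\le3b$.*

*(b) At a regular balance the drift is $\rho x-(\chi+o(1))B\varphi(x)$, where $\chi=1$ for the additive rule and $\chi=1/4$ for the coin rule. At an extreme balance it points toward zero and has size at least $1/C$.*

*(c) $\mathbb E\ell(Q_t)\le(2\kappa+o(1))\,\mathbb E\varphi(x)^2+C\beta_t$.*

*If the hypotheses hold uniformly in $t$, the update at $\bot$ can be chosen so that the protocol is sustainable.*

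*Proof:* All positive recommendations are $q^*+o(1)$, and $w_t=U^*+o(1)$. Since $s'(q^*)=B$,

$$v_t(x)-w_t=\begin{cases}(\chi+o(1))B\varphi(x),&x\text{ regular},\\ \frac12s(q^*)+o(1),&x\text{ top},\\ -\frac12(Bq^*-s(q^*))+o(1),&x\text{ bottom}.\end{cases}$$

Both $s(q^*)$ and $Bq^*-s(q^*)$ are positive, which proves (b). In every case $|\hat x-x|\le2b$, and at an extreme balance $\hat x$ moves inward deterministically. This proves (a). Part (c) follows from (2) and the independence of the partners' balances, which gives $\mathbb E(\varphi(x_C)-\varphi(x_S))^2\le2\mathbb E\varphi^2$.

Assign $\bot$ the balance $-R-C_0$, where $C_0=2(b+c+s(1))$. Any role deviation leads to $\bot$. A user at $\bot$ stays there, except that after complying as a client he moves to $-R$ with probability $\gamma_t$, where

$$\omega\gamma_tC_0=c-\varepsilon b+2\big[w_t-(1-\omega)(R+C_0)\big].\tag{12}$$

The right side tends to $c-\varepsilon b+2U^*=Bq^*-s(q^*)$. So eventually it lies in $(c-\varepsilon b,\,b)$, and $\gamma_t\in[0,1]$.

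By (11) and (12), the bounded solution of (1) is $V_t(x)=x+\sum_{j\ge0}\omega^jw_{t+j}$ at every label, including $\bot$. Condition (4) thus holds with equality when $Q>0$. When $Q=0$, the update ignores the report, so zero effort is optimal.

Outside $\bot$, a role deviation gains at most $b+c+s(1)$ now and loses at least $\omega C_0$ later. At $\bot$, an assigned server who requests service gains $\varepsilon b-c\le0$. An assigned client who refuses saves $c-\varepsilon b$ and loses the larger amount (12). ∎

We will estimate losses by Taylor's theorem. If $f'$ is Lipschitz, then part (a) gives

$$\mathbb E[f(x')-f(x)\mid x]\le f'(x)\,\mathbb E[x'-x\mid x]+\tfrac12\mathbb E[(x'-x)^2\mid x]\operatorname*{ess\,sup}_{|u-x|\le3b}f''(u).\tag{13}$$

### C. A Matching Stationary Protocol

The design leaves a central range of balances untreated and surrounds it with layers. Each layer uses one reduced effort level, and makes the next, more costly layer exponentially rarer.

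**Theorem 2.** *There are constants $N_0$ and $C$ such that, for $N\ge N_0$ and $3\le M\le\infty$, some stationary sustainable fair protocol with $K$ labels and $M$ levels has $L\le Cg(1)g(\Lambda)$.*

*Proof:* All limits below are as $N\to\infty$, uniformly in $K$, $M$ and $\omega$.

**Step (i): Parameters.** Let $m$ be the smaller of $M-2$ and the first $j$ with $\ln^{(j)}N\le e$. Put $\Lambda_1=\ln^{(m)}N$ and $\Lambda_{j+1}=e^{\Lambda_j}$. Then $1<\Lambda_1\le e\Lambda$ and $\Lambda_{m+1}=N$. With $\gamma=B/(108b^2)$ and $A=32/(\gamma b)$, define for $1\le j\le m$

$$\delta_j=A\,g(\Lambda_1)\frac{\Lambda_j^2}{\Lambda_1^2},\qquad x_1=\frac{bN}8,\qquad x_{j+1}=x_j+\frac{2\Lambda_j}{\gamma\delta_j}.$$

Use the coin rule with $R=x_{m+1}$, $h=b$ and $\zeta=0$. For $x\ge0$, let $\varphi(x)=\delta_j$ for the largest $j\le m$ with $x\ge x_j-3b$, and let $\varphi(x)=0$ if there is no such $j$. The levels are $0,q^*,q^*-\delta_1,\dots,q^*-\delta_m$, so there are at most $M$.

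By (6), $\delta_1\ge1/N$ and $\delta_m\le2A(\ln N)^2/N\to0$. Since $\Lambda_{j+1}\ge2\Lambda_j$,

$$R\le\frac b8\Big(N+\frac{\Lambda_1}{g(\Lambda_1)}\Big)\le\frac b4\min\Big\{K,\sqrt{\frac{\Lambda_1}{1-\omega}}\Big\}.$$

Thus there are finitely many labels, at most $K$ of them, and $\rho R\le bg(\Lambda_1)/2\le B\delta_1/30$.

**Step (ii): A drift inequality.** Suppose the partners' balances have a distribution $\eta$ with extreme mass at most $1/N$, so that Lemma 4 applies. Define an even function $f$, with $f'$ continuous, by

$$f'(x)=\delta_1x/x_1\ \text{ on }[0,x_1],\qquad f''=\gamma\delta_jf'\ \text{ on }(x_j,x_{j+1}).$$

Then $f'(x_{j+1})\ge\delta_1e^{2\Lambda_j}=\delta_1\Lambda_{j+1}^2$. Hence $f'(x_j)\ge\delta_j$ for $j\le m$, and $f'(R)\ge N$. For $x\ge x_1-3b$, the function $f'$ changes by a factor $1+o(1)$ over a distance $3b$.

We apply (13) at $x\ge0$. The case $x<0$ is symmetric.

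- If $x$ is regular and $\varphi(x)=0$, the right side is at most $\rho x_1\delta_1+C\delta_1/x_1\le C\delta_1/N$.
- If $x$ is regular and $\varphi(x)=\delta_j$, the drift is at most $-B\delta_j/6$. The supremum in (13) is at most $\delta_1/x_1+2\gamma\delta_jf'(x)$. Since $9b^2\gamma=B/12$ and $f'(x)\ge\delta_j/2$, the right side is at most $C\delta_1/N-B\delta_j^2/24$.
- If $x$ is extreme, the drift is at most $-1/C$, we have $f'(x)\ge N/2$, and the supremum is $o(f'(x))$. The right side is at most $-1$.

At every balance, therefore,

$$\mathbb E[f(x')-f(x)\mid x]\le C\delta_1/N-\big(\varphi(x)^2+\mathbf 1\{x\text{ extreme}\}\big)/C.\tag{14}$$

**Step (iii): Stationarity.** The distributions $\eta$ with extreme mass at most $1/N$ form a nonempty compact convex set. Each induces a transition matrix on balances, which depends continuously on $\eta$. By (14), every invariant distribution of that matrix satisfies

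$$\mathbb E\varphi^2+\Pr(x\text{ extreme})\le C\delta_1/N\le1/N.$$

The correspondence from $\eta$ to these invariant distributions thus maps the set into itself. It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

Started from this fixed point, the protocol is stationary. By Lemma 4 it is sustainable, and $L\le C\delta_1/N\le Cg(1)g(\Lambda)$. ∎

### D. Exact Optimal Loss with Continuous Effort

**Theorem 3.** *(a) If $K\to\infty$ and $(1-\omega)K^2\to0$, then*

$$\mathcal L(K,\infty,\omega)\sim\frac{\pi^2s''(q^*)\,p^2(2-p)^2}{32(1-2\varepsilon)^2}\cdot\frac1{K^2}.$$

*(b) If $\omega\to1$ and $(1-\omega)K^2\to\infty$, with $K=\infty$ allowed, then*

$$\mathcal L(K,\infty,\omega)\sim\frac{s''(q^*)\,p(1-p)}{4(1-2\varepsilon)^2}\,(1-\omega).$$

*Proof:* For the lower bounds, we may assume $L=O(K^{-2})$ in (a) and $L=O(1-\omega)$ in (b).

**Step (i): The cost of unequal utilities.** Put $Y=\operatorname{sign}(Q_t-q^*)\sqrt{\ell(Q_t)/\kappa}$. By (2), $|Y-(Q_t-q^*)|\le C\ell(Q_t)$. Let $Y_C(\theta)$ and $Y_S(\theta)$ be the means of $Y$ given that the client, respectively the server, has label $\theta$.

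The partners' labels are independent and identically distributed. So $Y_C$ and $Y_S$ have equal means, and orthogonality gives $\operatorname{Var}Y_C+\operatorname{Var}Y_S\le\mathbb EY^2$. With $d_t=\frac B2(Y_C(\theta_t)-Y_S(\theta_t))$, we obtain

$$v_t-U^*=d_t+d_t',\qquad\langle\mathbb Ed_t^2\rangle\le\frac{B^2L}{2\kappa},\qquad\langle\mathbb E|d_t'|\rangle\le CL.\tag{15}$$

**Step (ii): Lower bound in (a).** Cut the rank intervals of the labels at the multiples of $1/\lceil\sqrt K\rceil$. This gives at most $K+\lceil\sqrt K\rceil$ intervals, each with length at most $K^{-1/2}$ and with $S_I=0$.

To bound $D_I$, take two independent users from $I$ and condition on their roles, partners and recommendations. By Jensen's inequality, we may replace each server's next value by $W_r$. Write $p(q)=\min\{P(q),1-P(q)\}$.

If exactly one user is a server, the expected distance between their values is at least $p(Q)|W_1-W_0|$. If both are servers, with value distribution functions $F$ and $G$, it equals

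$$\int\big[F(1-G)+G(1-F)\big]\ge\int F(1-F)+\int G(1-G).$$

Each integral on the right equals $p(Q)(1-p(Q))|W_1-W_0|$ for the corresponding server. The two cases have probabilities 1/2 and 1/4. By (4),

$$D_I\ge\mathbb E\Big[\mathbf 1\{Q>0\}\frac{p(Q)(2-p(Q))s'(Q)}{2(1-2\varepsilon)}\Bigm|I,\text{ server}\Big]\ge\frac{p(2-p)b}2-C\,\mathbb E\big[|Q_t-q^*|\bigm|I\big].$$

The last step holds because the integrand is nonnegative and is Lipschitz near $q^*$.

Fix $\psi$ as in Lemma 2, with piecewise continuous derivative. The error term above contributes $O(K^{-1/2}\sqrt L)=o(1/K)$ to (5). By the Cauchy–Schwarz inequality and the convergence of Riemann sums,

$$\sum_I\mu_I|I|^2\ge\frac{(\int\sqrt{\psi'})^2-o(1)}K,$$

uniformly in $t$. Thus (5) and (15) give

$$\frac{p(2-p)b}{8K}\Big(\int\sqrt{\psi'}\Big)^2\le\|\psi\|_2\,B\sqrt{\frac L{2\kappa}}+o(1/K).$$

Consider the function given by $\psi(u)=\tan\alpha$ at $u=\frac12+(\alpha+\sin\alpha\cos\alpha)/\pi$, for $|\alpha|<\pi/2$. Since $du=\frac2\pi\cos^2\alpha\,d\alpha$, it has $\int\psi=0$, $\|\psi\|_2=1$ and $\int\sqrt{\psi'}=\sqrt{2\pi}$. Apply the last inequality to its symmetric truncations, and let the truncation height grow after $K\to\infty$. This proves the lower bound in (a).

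**Step (iii): Lower bound in (b).** Fix a small $\delta>0$. Let $H(y)=y^2$ for $|y|\le\delta$ and $H(y)=2\delta|y|-\delta^2$ otherwise. Put

$$y_t=(1-\omega)V_t-U^*,\qquad J_t=\mathbb EH(y_{t+1})-\mathbb EH(\mathbb E[y_{t+1}\mid\theta_t]).$$

Convexity and (1) give

$$\mathbb EH(y_t)\le(1-\omega)\mathbb EH(v_t-U^*)+\omega\mathbb EH(y_{t+1})-\omega J_t.$$

Sum with weights $\omega^t$. Since $H(d+d')\le d^2+2\delta|d'|$, (15) yields

$$\frac\omega{1-\omega}\langle J_t\rangle\le\Big(\frac{B^2}{2\kappa}+C\delta\Big)L.\tag{16}$$

Let $\mathcal G$ consist of the user's label, his role, his partner's label and $Q_t$. By Jensen's inequality,

$$J_t\ge\mathbb EH(\mathbb E[y_{t+1}\mid\mathcal G,r])-\mathbb EH(\mathbb E[y_{t+1}\mid\mathcal G]).$$

Let $E_t$ be the event that he is a server, $|Q_t-q^*|\le\delta$, and $|\mathbb E[y_{t+1}\mid\mathcal G]|\le\delta/2$. On $E_t$, (4) is an equality. For $\omega$ near 1, both values of $\mathbb E[y_{t+1}\mid\mathcal G,r]$ then lie where $H$ is quadratic. Hence

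$$J_t\ge\Pr(E_t)\,(1-\omega)^2\big(p(1-p)b^2-C\delta\big).$$

We have $\langle\mathbb E|Q_t-q^*|\rangle\le C\sqrt L$ and $\mathbb E|y_{t+1}|\le C\omega^{-t-1}\sqrt L$. The periods with $\omega^t<L^{1/4}$ have total weight at most $L^{1/4}$. Markov's inequality in the remaining periods gives $\langle\Pr(E_t)\rangle\to1/2$. Substitute in (16), and then let $\delta\to0$.

**Step (iv): The construction.** Use the additive rule and start all users at balance 0.

For (a), take $h=b$ and $R=b(K-4)/2$. Take $\zeta=pb/2$ if $P(q^*)\ge1/2$, and $\zeta=-pb/2$ otherwise. At $Q=q^*$, a client and a server with the likelier report both have $\xi=\zeta$. The other report, which has overall probability $p/2$, changes $\xi$ by $b$. Both outcomes put $x+\xi$ on the next period's lattice, so rounding adds only $o(1)$ to the second moment. Put $\sigma^2=p(2-p)b^2/4$.

For (b), take

$$\zeta=0,\qquad R=\rho^{-1/2}\min\{(K\sqrt\rho)^{1/2},\rho^{-1/8}\},\qquad h=\max\{2R/(K-4),1/R\}.$$

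Then $h\to0$ and $\rho R^2\to\infty$. Put $\sigma^2=p(1-p)b^2/2$.

In both cases there are at most $K$ labels and $\rho R^{3/2}\to0$. Under the hypotheses of Lemma 4, $\mathbb E[(x'-x)^2\mid x]=\sigma^2+o(1)$ at regular balances. Define

$$R_1=R-R^{3/4},\qquad k=\frac\pi{2(R_1+\sqrt R)},\qquad\nu=\rho+k^2\sigma^2,$$

$$\varphi(x)=\frac\nu{Bk}\tan(kx)\quad\text{for }|x|\le R_1,$$

and keep $\varphi$ constant beyond $\pm R_1$. The tangent is borrowed from the drift of Brownian motion conditioned to stay in an interval [16]. Note that $B\varphi(R_1)\sim\nu/(k^2\sqrt R)\to0$ and $\rho R=o(\varphi(R_1))$.

We control the extreme mass by an exponential drift argument, as in [17]. In any period where Lemma 4 applies, the inward drift at $|x|\ge R_1$ is at least $\delta:=\sigma^2/(2\sqrt R)$. Put $\alpha=\delta/(20b^2)$. Using (13) for $|x|\ge R_1$ and Lemma 4(a) elsewhere,

$$\mathbb E[\cosh(\alpha x')\mid x]\le(1-\alpha\delta/2)\cosh(\alpha x)+\cosh(\alpha(R_1+3b)).$$

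The bound $\mathbb E\cosh(\alpha x)\le2\cosh(\alpha(R_1+3b))/(\alpha\delta)$ holds at $t=0$ and is preserved by this inequality. It implies

$$\beta_t\le CR\,e^{-R^{1/4}/C}.\tag{17}$$

By induction, (17) and Lemma 4 hold in every period, and the protocol is sustainable.

**Step (v): Its loss.** Let $f(0)=0$ and $f'=4\kappa\varphi/B$, and put $L_0=2\kappa\sigma^2\nu/B^2$. Differentiation gives

$$\tfrac12\sigma^2f''(x)\le L_0+2\kappa\,\frac{k^2\sigma^2}\nu\,\varphi(x)^2.$$

The right side equals $L_0\sec^2(k\min\{|x|,R_1\})$, which changes by a factor $1+o(1)$ over a distance $3b$. Also $u\le B\varphi(u)/\nu$ on $[0,R_1]$, and $f''=0$ beyond $R_1$. Thus

$$xf'(x)-f(x)=\int_0^{|x|}uf''(u)\,du\le2\kappa\varphi(x)^2/\nu.$$

Insert both estimates and Lemma 4(b) in (13), and use $\nu=\rho+k^2\sigma^2$. At regular balances,

$$\mathbb E[f(x')\mid x]-(1+\rho)f(x)\le(1+o(1))L_0-(2\kappa-o(1))\varphi(x)^2.$$

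At extreme balances the left side is at most $3b\sup|f'|$, so by (17) their contribution is $o(L_0)$. Since $1+\rho=1/\omega$ and $f(0)=0$, the discounted average of the expected left side is zero. Lemma 4(c) now gives

$$L\le(1+o(1))\,\frac{2\kappa\sigma^2(\rho+k^2\sigma^2)}{B^2}.$$

In (a), $k\sim\pi/(bK)$ and $\rho=o(k^2)$. In (b), $k^2=o(\rho)$. Substituting the two values of $\sigma^2$ gives the stated constants. ∎

## V. EVALUATION RESULTS

### A. The Impact of Labels and Effort Levels

Table I specializes Theorems 1 and 2 for large $N$. Two levels leave a loss of order at least $1/N$, so adding a third nearly squares the loss.

**TABLE I. Order of the optimal loss**

| Effort levels | $(1-\omega)K^2\le1$ | $K=\infty$ |
|---|---|---|
| $M=3$ | $\ln K/K^2$ | $(1-\omega)\sqrt{\ln\frac1{1-\omega}}$ |
| $M=4$ | $\ln\ln K/K^2$ | $(1-\omega)\sqrt{\ln\ln\frac1{1-\omega}}$ |
| $M=\infty$ | $1/K^2$ | $1-\omega$ |

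Let $\log^*N$ be the least $j$ with $\lg^{(j)}N=1$.

**Corollary 1.** *For large $N$, $\log^*N+2$ levels suffice for a loss $O(K^{-2}+1-\omega)$. For each fixed $A$, a sustainable fair protocol with loss at most $A(K^{-2}+1-\omega)$ needs at least $\log^*N-O_A(1)$ levels.*

*Proof:* The first claim is Theorem 2 with $\Lambda=1$. For the second, Theorem 1 and (6) give $\sqrt\Lambda\le CA$, and $\log^*N\le M-2+\log^*\Lambda$. ∎

As an example of Theorem 3, take $b=1$, $c=0.1$, $\varepsilon=0.05$ and $s(q)=0.6q^2$. Then $q^*=0.75$ and $U^*\approx0.144$. The optimal asymptotic losses are about $0.103/K^2$ in regime (a) and $0.074(1-\omega)$ in regime (b).

### B. Recommendations That Ignore the Server's Rating

The stricter recommended strategy of [1] depends only on the client's rating. In our model, refining such a strategy cannot make the loss vanish. The proof adapts the maximal-value argument of [18], [19].

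**Proposition 1.** *Suppose that, in every period of a sustainable fair protocol, the law of $Q$ depends only on the client's label. Then $L\ge1/C$, for all $K$, $M$ and $\omega$.*

*Proof:* Let $\bar V_t$ be the supremum of $V_t$ over labels. Put $F(0)=0$ and, for $q>0$,

$$F(q)=s(q)+(1-P(q))\,s'(q)/(1-2\varepsilon).$$

By (4), a server's long-term utility is at most $-F(Q)+\omega\bar V_{t+1}$. All servers face the same law of $Q_t$, so

$$\bar V_t\le\tfrac12\big[(1-\varepsilon)b-c-\mathbb EF(Q_t)\big]+\omega\bar V_{t+1}.$$

Now $F(q)\ge F(q^*)-C|q-q^*|$ and $F(q^*)=s(q^*)+(1-P(q^*))b$. Hence

$$U\le(1-\omega)\bar V_0\le U^*-\varepsilon b/2+C\sqrt L.$$

This gives $L+C\sqrt L\ge\varepsilon b/2$. ∎

### C. Implementation Issues

Each update evaluates (11) and makes one random rounding. A client's new label never depends on his own report, so he gains nothing by misreporting.

The optimal design in Theorem 3(a) has a simple leading-order description when $P(q^*)\ge1/2$. A client is treated like a server with a good report, and a bad report costs one label. The optimal binary rule of [1] also rewards compliant clients and well-reported servers alike.

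Our guarantees are asymptotic. We have not optimized $N_0$ or the constants in Theorems 1 and 2.

## VI. CONCLUSION AND FUTURE WORK

For fair protocols with a smooth, strictly convex effort cost and an interior efficient effort, we determined the order of the optimal loss jointly in labels, effort levels and patience, for large $N$. Time-varying rules improve on stationary ones by at most a constant factor. With continuous effort, we also found the exact leading constants when labels are scarce and when they are abundant.

Three questions remain. First, we do not have the leading constant for finite $M$, or when $(1-\omega)K^2$ has a finite positive limit. Second, the lower bounds assume that users know their ratings, and concealing them might reduce the loss. Third, the bounds do not cover protocols that abandon fairness by letting ratings determine roles.
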